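# The Sharp Loss of Quadratic Majorant Certificates for Harmonic Means of Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic majorant of a sum of concave power means of positive semidefinite forms is certified by one linear matrix inequality whenever a certain lower envelope is convex. We ask how much the certificate can lose without that hypothesis. For sums of harmonic means of $m$ forms each, the worst-case loss is exactly the factor $m$, attained already by two means in the plane. For a single harmonic mean, it is exactly $m/2$ if the forms have rank one or $m\le5$, and it lies between $m/2$ and $m/2+20$ in general. The second result rests on an anisotropic strengthening of the strong polarization inequality. We also determine the exact worst-case loss for sums of power means with $p\in[-1,0]\cup[1/2,1)$, and apply the harmonic case to input design for sensor calibration.

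## 1 Introduction

For $y\in\mathbb R^m_{\ge0}$ and positive weights $w$ summing to one, the weighted power mean is

$$\operatorname{Mean}_{p,w}[y]=\Big(\sum_{i=1}^m w_iy_i^p\Big)^{1/p},$$

extended by continuity to $p\in\{0,-\infty\}$ and to vectors with zero entries. The case $p=-1$ is the harmonic mean. For $p<1$ the mean is concave, and with $q=p/(p-1)$,

$$\operatorname{Mean}_{p,w}[y]=\inf\Big\{\sum_i\alpha_iw_iy_i\;\Big|\;\alpha\ge0,\ \operatorname{Mean}_{q,w}[\alpha]=1\Big\}.\tag{1}$$

We write $A(x)=x^\top Ax$. Consider $K$ disjoint groups $\mathcal I_1,\dots,\mathcal I_K$, each indexing $m\ge2$ nonzero matrices $A_i\in\mathbb S^n_{\succeq0}$ and carrying its own weights $w^k$. A matrix $B$ is a *majorant* if

$$S(x):=\sum_{k=1}^K\operatorname{Mean}_{p,w^k}\big[(A_i(x))_{i\in\mathcal I_k}\big]\le B(x)\qquad\text{for all }x\in\mathbb R^n.$$

Let $\mathcal A$ be the product over the groups of the multiplier sets in (1). Any $\alpha\in\mathcal A$ with $\sum_i\alpha_iw_iA_i\preceq B$ certifies that $B$ is a majorant. Peregudin [1] proved that a majorant has such a certificate when the lower envelope $a\mapsto\inf\{B(x)\mid A_i(x)=a_i\ \forall i\}$ is convex. This is automatic for one group of two forms, but can fail for three. We therefore ask:

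*If nothing is assumed about the forms, by what factor must a majorant be enlarged before it has a certificate?*

Precisely, the *loss* $\Lambda_p(K,m)$ is the least $L$ such that, for all dimensions, forms and weights, every majorant $B$ satisfies

$$\exists\,\alpha\in\mathcal A:\qquad\sum_i\alpha_iw_iA_i\preceq L\,B.\tag{2}$$

There are four contributions.

1. For sums of harmonic means, $\Lambda_{-1}(K,m)=m$ for every $K\ge2$ (Theorem 4.1).
2. For unit vectors $v_1,\dots,v_m$ and $B\succeq0$ with eigenvalues $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$,
$$\inf_x\;B(x)\sum_{i=1}^m\frac1{\langle v_i,x\rangle^2}\le m^2\,\frac{\lambda_1(B)+\lambda_2(B)}2$$
(Theorem 4.2). The case $B=I$ is the strong polarization inequality.
3. For one harmonic mean, $m/2\le\Lambda_{-1}(1,m)\le m/2+20$. The value $m/2$ is exact for rank-one forms and for $m\le5$ (Theorem 4.3).
4. For $p\in[-1,0]\cup[1/2,1)$, the supremum of $\Lambda_p(K,m)$ over $K$ is the reciprocal of the expected mean of $m$ independent squared standard Gaussians (Theorem 4.4).

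Section 2 reviews earlier work. Section 3 constructs the probability measures used in the proofs. Section 4 proves the main results, Section 5 gives a control application, and Section 6 lists what remains open.

## 2 Related Work

Three lines of research bear on the question.

*Exact and approximate certificates.* The identity $\Lambda_p(1,2)=1$ is proved in [1] and extends Yuan's lemma [3]. For the geometric mean, Barvinok [6] and Yuan and Parrilo [7] bounded the relaxation gap independently of $m$. Peregudin [2] gives the sharp $m$-independent approximation factor for $p>-1/2$ and shows that no positive one is available for $p\le-1/2$. The harmonic mean lies in the latter range, so its dependence on $m$ is the issue. For the minimum, Luo, Sidiropoulos, Tseng and Zhang [8] showed that the gap has order $m^2$. Their lower bound uses equally spaced lines in a plane, as ours does.

*Matrix cube theorems.* Bounding the conservatism of a matrix inequality by a Gaussian constant that depends on the size of the blocks, but not on their number, is an idea of Ben-Tal and Nemirovski [9]. Their constant was shown to be sharp in [10]. Proposition 4.1 adapts this scheme to power means.

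*Polarization and Gaussian products.* Martínez and Ortega-Moreno [11] proved the strong polarization inequality by averaging over the critical points of a logarithmic barrier, using the Euler–Jacobi formula. Galicer, Ortega-Moreno and Pinasco [12] added weights, and Ambrus [13] expressed the averaging through isotropic decompositions. Ouimet and Greaves [14] averaged over all fibres of the gradient of the barrier to prove the strong Gaussian product inequality. Lemma 3.1 and Proposition 3.1 belong to this method. We claim no novelty for them and include proofs for completeness.

For one group, the weighted inequality of [12] readily gives $\Lambda_{-1}(1,m)\le m$. To halve this bound we combine two averages with complementary errors. To reach forms of arbitrary rank we use a dimension-free density estimate.

## 3 The Barrier Map and Its Moments

Let $v_1,\dots,v_m$ be linearly independent unit vectors in a Euclidean space $E$, with Gram matrix $G$. Let $\ell_i(x)=\langle v_i,x\rangle+t_i$ be affine functions and let $c_i>0$. Put $z_i=1/\ell_i$ and define, off the hyperplanes $\ell_i=0$,

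$$T(x)=x-\sum_ic_iz_i(x)\,v_i.\tag{3}$$

This is the gradient of $\frac12\|x\|^2-\sum_ic_i\log|\ell_i(x)|$. On each of the $2^m$ cells cut out by the hyperplanes, that function is strongly convex and tends to infinity at the boundary. Hence $T$ maps each cell diffeomorphically onto $E$. For $y\in E$, define

$$\mu_y=\sum_{x:\,T(x)=y}\frac{\delta_x}{\det DT(x)}.$$

**Lemma 3.1.** *The measure $\mu_y$ is a probability measure. For every nonempty $I\subseteq\{1,\dots,m\}$ and every $i$,*

$$\int\prod_{j\in I}z_j\,d\mu_y=0,\qquad\int z_i^2\,d\mu_y=\frac1{c_i}.\tag{4}$$

*Consequently, $\mu_y$ has mean $y$ and covariance $\sum_ic_iv_iv_i^\top$.*

*Proof.* Let $\eta_i=\ell_i(y)$. On the support of $\mu_y$,

$$\ell_i=\eta_i+\sum_jG_{ij}c_jz_j.\tag{5}$$

Thus the $2^m$ preimages of $y$ give distinct solutions $\ell\in\mathbb C^m$ of the quadratic system

$$\ell_i\,\big(G^{-1}(\ell-\eta)\big)_i-c_i=0,\qquad i=1,\dots,m.$$

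There are no solutions at infinity, since $\ell_i(G^{-1}\ell)_i=0$ for all $i$ implies $\ell^*G^{-1}\ell=0$. By Bézout's theorem we have found all solutions, and they are simple. The Jacobian at a solution is

$$J=\det\big(\operatorname{diag}(c_iz_i)+\operatorname{diag}(\ell_i)G^{-1}\big)=\frac{\prod_i\ell_i}{\det G}\,\det DT.$$

For such a system, the Euler–Jacobi formula [17, Chapter 5] states that $h/J$ sums to zero over the solutions for every polynomial $h$ of degree at most $m-1$. Taking $h=\prod_{j\notin I}\ell_j$ gives the first identity in (4).

To find the total mass, replace $c$ by $sc$ with $s>0$, and call the resulting map $T_s$ and the mass $M_s(y)$. On each cell, $1/\det DT_s$ is the density of the image of Lebesgue measure under $T_s$. It therefore satisfies the continuity equation with velocity $\partial_sT_s=-\sum_ic_iz_iv_i$. The fluxes of the cells sum to zero by the first identity in (4), so $M_s(y)$ does not depend on $s$.

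Let $s\downarrow0$ with $y$ off the hyperplanes. The preimage in the cell of $y$ tends to $y$, and its weight tends to one. In any other cell, $\|x-y\|$ is bounded below, so $s\max_i|z_i|$ is bounded below and $\det DT_s\ge\max_isc_iz_i^2\to\infty$. Hence the mass is one, and by continuity this holds for all $y$.

Multiplying (5) by $z_i$ and integrating gives the second identity in (4). The mean and covariance follow from $x-y=\sum_ic_iz_iv_i$. ∎

By (4), $\nu_{y,i}:=c_iz_i^2\,\mu_y$ is also a probability measure. We need its first two moments.

**Lemma 3.2.** *The measure $\nu_{y,i}$ has mean $\bar y=y-\ell_i(y)v_i$ and covariance $c_iv_iv_i^\top+Z$, where*

$$Z\succeq0,\qquad Zv_i=0,\qquad\operatorname{tr}Z=\sum_{j\ne i}c_j.$$

*Proof.* Fix $j\ne i$, and put $a=c_i\int z_i^2z_j\,d\mu_y$ and $b=c_j\int z_iz_j^2\,d\mu_y$. Multiply the $i$th and $j$th equations in (5) by $z_iz_j$ and integrate. This gives $a+G_{ij}b=0$ and $G_{ij}a+b=0$. Since $|G_{ij}|<1$, we get $a=0$.

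For $u\perp v_i$ we have $\langle u,x-y\rangle=\sum_{j\ne i}c_j\langle u,v_j\rangle z_j$. Hence, under $\nu_{y,i}$,

$$\mathbb E\langle u,x-y\rangle=0,\qquad\mathbb E\,\ell_i=0,\qquad\mathbb E\,\ell_i\langle u,x-y\rangle=0,\qquad\mathbb E\,\ell_i^2=c_i.$$

This proves everything except the trace. Let $x_0$ be a common zero of the $\ell_j$. Then $\langle x-x_0,x-y\rangle=\sum_jc_j$ on the support. The expectation of the left side is the trace of the covariance plus $\langle\bar y-x_0,\bar y-y\rangle$. The last term vanishes, because $\bar y-x_0\perp v_i$ and $\bar y-y$ is parallel to $v_i$. ∎

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$ on $E$, and let $Q_\sigma=\int\mu_y\,\varphi_\sigma(y)\,dy$. By a change of variables on each cell, $Q_\sigma$ has density $\varphi_\sigma(T(x))$. We also set $Q_0=\mu_0$.

**Proposition 3.1.** *If $g_1,\dots,g_m$ are jointly Gaussian, each with law $N(0,1)$, then*

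$$\mathbb E\exp\Big(-\sum_i\frac{c_i^2}{2g_i^2}\Big)\ge\exp\Big(-\sum_ic_i\Big),$$

*with equality when they are independent.*

*Proof.* By continuity we may assume that the covariance $G$ is nonsingular. Write $g_i=\ell_i(x)=\langle v_i,x\rangle$ with $x$ standard Gaussian. Expanding $\|T(x)\|^2$ gives

$$\varphi_1(x)\,e^{-\frac12\sum_ic_i^2z_i^2}=\varphi_1(T(x))\,e^{-\sum_ic_i}\,e^{R(x)},\qquad R=\sum_{i<j}G_{ij}c_ic_jz_iz_j.$$

By (4) and Jensen's inequality, $\int e^R\,d\mu_y\ge1$ for every $y$. In the independent case $R=0$. ∎

## 4 Main Results: The Loss of the Certificate

We use the following unconditional duality from [1, proof of Theorem 4.1]: statement (2) holds if and only if

$$\sum_{k=1}^K\operatorname{Mean}_{p,w^k}\big[(\operatorname{tr}A_iX)_{i\in\mathcal I_k}\big]\le L\operatorname{tr}BX\qquad\text{for all }X\succeq0.\tag{6}$$

We also use the rescaling rule, valid for finite $p$ and positive $a_i$:

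$$\operatorname{Mean}_{p,w}[(a_iy_i)_i]=\operatorname{Mean}_{p,w}[a]\,\operatorname{Mean}_{p,w'}[y],\qquad w_i'=\frac{w_ia_i^p}{\sum_jw_ja_j^p}.\tag{7}$$

### 4.1 Grouped Harmonic Majorants

Let $\gamma_p(m)$ be the infimum of $\mathbb E\operatorname{Mean}_{p,w}[g_1^2,\dots,g_m^2]$ over all weights and all jointly Gaussian $g_i$ with law $N(0,1)$. By continuity, allowing zero weights does not change it.

**Proposition 4.1.** *For finite $p<1$, we have $\sup_K\Lambda_p(K,m)=1/\gamma_p(m)$.*

*Proof.* Let $X\succeq0$ and $x\sim N(0,X)$. Fix a group and put $a_i=\operatorname{tr}A_iX$. If $a_i>0$, diagonalizing $X^{1/2}A_iX^{1/2}$ writes $A_i(x)/a_i$ as a convex combination of squares of $N(0,1)$ variables, all jointly Gaussian. Concavity in each argument and (7) give

$$\mathbb E\operatorname{Mean}_{p,w}[(A_i(x))_i]\ge\gamma_p(m)\operatorname{Mean}_{p,w}[a].$$

This persists if some $a_i=0$: for $p\le0$ the right side vanishes, and for $p>0$ that index has weight $w_i'=0$. Summing over the groups and using $\mathbb E\,S(x)\le\operatorname{tr}BX$ gives (6) with $L=1/\gamma_p(m)$.

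Conversely, fix $w$ and $g$, and let $\mu=\mathbb E\operatorname{Mean}_{p,w}[(g_i^2)_i]$. Choose unit vectors $v_i\in\mathbb R^m$ whose Gram matrix is the covariance of $g$. The Haar average of $\operatorname{Mean}_{p,w}[(\langle Ov_i,x\rangle^2)_i]$ over orthogonal $O$ is radial, homogeneous of degree two, and has Gaussian mean $\mu$. It therefore equals $\mu\|x\|^2/m$.

By the law of large numbers and equicontinuity, averages over suitable $O_1,\dots,O_K$ approximate this function uniformly on the unit sphere. Thus, for any $\varepsilon>0$, the matrix $B=(\mu+\varepsilon)I/m$ is a majorant for suitable groups $\big(K^{-1}O_kv_iv_i^\top O_k^\top\big)_i$. Taking $X=I$ in (6) gives $L\ge1/(\mu+\varepsilon)$. ∎

**Theorem 4.1 (Loss for Sums of Harmonic Means).** *For all $K\ge2$ and $m\ge2$, we have $\Lambda_{-1}(K,m)=m$. The value is attained by rank-one forms on $\mathbb R^2$.*

*Proof.* Use $1/F=\int_0^\infty e^{-t^2F/2}\,t\,dt$ and Proposition 3.1 with $c_i=t\sqrt{w_i}$:

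$$\mathbb E\Big(\sum_i\frac{w_i}{g_i^2}\Big)^{-1}\ge\int_0^\infty e^{-t\sum_i\sqrt{w_i}}\,t\,dt=\Big(\sum_i\sqrt{w_i}\Big)^{-2}\ge\frac1m.$$

By Proposition 4.1, $\Lambda_{-1}(K,m)\le m$ for every $K\ge1$.

For the lower bound, write $x=r(\cos\phi,\sin\phi)$ and consider the rank-one forms

$$A_j(x)=r^2\sin^2\Big(\phi+\frac{j\pi}{2m}\Big),\qquad j=0,\dots,2m-1,$$

each of trace one. Group them by the parity of $j$, with equal weights. The classical identity $\sum_{j=0}^{m-1}\sin^{-2}(\phi+j\pi/m)=m^2\sin^{-2}(m\phi)$ shows that the two harmonic means are

$$H_{\rm even}(x)=\frac{r^2\sin^2m\phi}m,\qquad H_{\rm odd}(x)=\frac{r^2\cos^2m\phi}m.\tag{8}$$

Thus $B=I/m$ is a majorant of their sum, and (6) at $X=I$ reads $2\le2L/m$. For $K>2$, split one group into $K-1$ copies scaled by $1/(K-1)$. ∎

*Remark.* In this example $S$ is itself a quadratic form, yet the certificate misses it by the factor $m$. In particular, one two-term harmonic mean is lossless, while a sum of two can lose the factor two.

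### 4.2 An Anisotropic Polarization Inequality

Gaussian sampling sees only the average of $\sin^2m\phi$ in (8), which is half its maximum. For a single mean, this factor can be recovered. Define

$$\Theta(A,B)=\inf\Big\{B(x)\sum_{i=1}^m\frac{w_i}{A_i(x)}\;\Big|\;A_i(x)>0\text{ for all }i\Big\},$$

and set $\lambda_2(B)=0$ when $n=1$.

**Theorem 4.2 (Anisotropic Polarization).** *Let $m\ge2$ and $A_1,\dots,A_m,B\in\mathbb S^n_{\succeq0}$, with $\operatorname{tr}A_i=1$ for all $i$.*

*(i) If every $A_i$ has rank one, then $\Theta(A,B)\le\frac m2\big(\lambda_1(B)+\lambda_2(B)\big)$.*

*(ii) For arbitrary ranks, $\Theta(A,B)\le\big(\frac m2+20\big)\operatorname{tr}B$.*

*Proof.* We construct a random vector and a weight function $W$ such that $\Theta\le\sum_iw_i\,\mathbb E[W/A_i]$, and then bound every term.

*Step 1: general position.* Let $v_i=u_{i1},u_{i2},\dots,u_{in}$ be orthonormal eigenvectors of $A_i$, ordered by decreasing eigenvalue. Extend all forms by zero to $\mathbb R^{n+m}$. Replace $v_i$ by $\sqrt{1-\varepsilon^2}\,v_i+\varepsilon e_{n+i}$ in the spectral decomposition of $A_i$, and call the result $A_i^\varepsilon$.

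We have $\Theta(A,B)\operatorname{Mean}_{-1,w}[(A_i(x))_i]\le B(x)$ for all $x$. Given $\delta>0$, uniform continuity on the unit sphere gives $\Theta(A^\varepsilon,B+\delta I)\ge\Theta(A,B)$ for small $\varepsilon$. It suffices to treat the perturbed data and then let $\delta\downarrow0$. We may therefore assume:

$$\text{for each }i,\text{ the vectors }u_{i1},\dots,u_{in}\text{ and }v_j\ (j\ne i)\text{ are linearly independent.}\tag{9}$$

In case (i), normalize $\lambda_1(B)+\lambda_2(B)=1$ and put $\sigma=0$. In case (ii), normalize $\operatorname{tr}B=1$ and put $\sigma^2=20$. We must prove $\Theta\le m/2+\sigma^2$.

Let $\beta_i=B(v_i)\in[0,1]$ and $\bar\beta=\frac1m\sum_i\beta_i$. In both cases, Ky Fan's maximum principle gives

$$B(u)\le(1-\beta_i)\|u\|^2\qquad\text{for }u\perp v_i.\tag{10}$$

*Step 2: choice of parameters.* If $\bar\beta\le1/2$, take $\theta=0$ and $c_i=1$. If $\bar\beta>1/2$, take

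$$\theta=\frac m{2(m-1)},\qquad c_i=1+\frac{(m-2)(\bar\beta-\beta_i)}{m-2\beta_i},$$

with $c_i=1$ when $m=2$. In all cases,

$$\sum_ic_i\le m,\qquad\sum_ic_i\beta_i\le m\bar\beta,\qquad c_i\ge1-\frac{\beta_i}2\ge\frac12.\tag{11}$$

Only the case $\bar\beta>1/2$, $m\ge3$ needs checking. We have $\sum_i(\bar\beta-\beta_i)h(\beta_i)\le0$ for every nondecreasing $h$. The choices $h(t)=1/(m-2t)$ and $h(t)=t/(m-2t)$ give the first two inequalities. The third follows from $c_i\ge\min\{1,\frac32-\beta_i\}$.

Let $x$ have law $Q_\sigma$, built from these $c_i$ and $\ell_i(x)=\langle v_i,x\rangle$. Lemma 3.1 and (11) give $\mathbb E\,B\le m\bar\beta+\sigma^2$. Put

$$W(x)=\theta B(x)+(1-\theta)(m\bar\beta+\sigma^2),\qquad F(x)=\sum_i\frac{w_i}{A_i(x)}.$$

Almost surely $BF\ge\Theta$. Hence $\mathbb E[BF]\ge\Theta$ and, by Cauchy–Schwarz, $\mathbb EB\cdot\mathbb EF\ge\Theta$. Therefore $\Theta\le\mathbb E[WF]$, and it suffices to prove

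$$\mathbb E[W/A_i]\le m/2+\sigma^2\qquad\text{for every }i.\tag{12}$$

*Step 3: the leading eigenvector.* We show that

$$\mathbb E[W/\ell_i^2]\le m/2+\sigma^2.\tag{13}$$

If $\bar\beta\le1/2$, the left side equals $m\bar\beta+\sigma^2$ by (4). Suppose that $\bar\beta>1/2$. Average Lemma 3.2 over $y\sim N(0,\sigma^2I)$ and use (10) and (11):

$$c_i\,\mathbb E[B/\ell_i^2]\le\sigma^2(1-\beta_i)+c_i\beta_i+(1-\beta_i)(m-c_i).$$

Our parameters satisfy $(1-\theta)m=\theta(m-2)$ and $m(1-\beta_i)+(m-2)\bar\beta=c_i(m-2\beta_i)$. Hence

$$\begin{aligned}c_i\,\mathbb E[W/\ell_i^2]&\le\theta\big[m(1-\beta_i)+(m-2)\bar\beta+c_i(2\beta_i-1)\big]+\sigma^2(1-\theta\beta_i)\\&=\theta(m-1)c_i+\sigma^2(1-\theta\beta_i)\\&\le c_i\,(m/2+\sigma^2).\end{aligned}$$

The last line uses $\theta\ge1/2$ and (11). This proves (13). For rank-one forms $A_i=\ell_i^2$, so (i) follows.

*Step 4: density bounds.* Now $\sigma^2=20$. Fix $i$, let $P_k$ be the orthogonal projection onto $\operatorname{span}(u_{i1},\dots,u_{ik})$, and put $D=m+\sigma^2$. Note that $\mathbb EW\le D$. We claim:

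(a) The image of the measure $W\,dQ_\sigma$ under $P_k$ has density at most $(2\pi\sigma^2)^{-k/2}(D+\|b\|^2)$ at $b$.

(b) The image of $W\ell_i^{-2}\,dQ_\sigma$ under $x\mapsto\langle u_{i2},x\rangle$ has density at most $2(2\pi\sigma^2)^{-1/2}(D+b^2)$ at $b$.

Let $V$ be the range of $P_k$ in (a), and the line $\mathbb Ru_{i2}$ in (b). Write $x=b+x'$ with $b\in V$ and $x'\in V^\perp$, and let $v_j'$ be the projection of $v_j$ onto $V^\perp$. For fixed $b$, the $V^\perp$-component of $T(x)$ is

$$T'(x')=x'-\sum_j\frac{c_j\,v_j'}{\ell_j(b+x')}.$$

In (a), the $i$th term is absent. In (b), $v_i'=v_i$ and $\ell_i(b+x')=\langle v_i,x'\rangle$. By (9), the nonzero $v_j'$ are linearly independent. Dividing each numerator and denominator by $\|v_j'\|$ shows that $T'$ has the form (3) on $V^\perp$, with the same $c_j$.

Let $Q_\sigma'$ be the corresponding probability measure. Bounding the $V$-factor of the Gaussian density by its maximum gives

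$$\varphi_\sigma(T(b+x'))\,dx'\le(2\pi\sigma^2)^{-\dim V/2}\,dQ_\sigma'(x').$$

Apply Lemma 3.1 to $Q_\sigma'$ in (a), and Lemma 3.2 to the probability measure $c_i\ell_i^{-2}Q_\sigma'$ in (b). In either case $x'$ is centred. Its covariance is at most $\sigma^2I$ plus a positive semidefinite matrix of trace at most $m$. Since $\operatorname{tr}B=1$, the mean of $B(b+x')$ is at most $\|b\|^2+D$, and so is the mean of $W$. Together with $c_i\ge1/2$, this proves (a) and (b).

*Step 5: the remaining eigenvectors.* If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues belonging to $u_{i1},\dots,u_{in}$ and $\lambda_{n+1}=0$, then

$$A_i=\sum_{k=1}^nk(\lambda_k-\lambda_{k+1})\,\frac{P_k}k$$

is a convex combination. By convexity of $t\mapsto1/t$, it suffices to prove (12) with $P_k/k$ in place of $A_i$. The case $k=1$ is (13). For $k\ge2$ we use

$$\frac k{\|b\|^2}\le\frac k{r^2}+k\Big(\frac1{\|b\|^2}-\frac1{r^2}\Big)_+.\tag{14}$$

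Let $k\ge3$ and $r^2=k\sigma^2/e$. The ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi\sigma^2)^{k/2}$, because $\Gamma(s+1)\ge(s/e)^s$. The averages of $\|b\|^{-2}$ and $\|b\|^2$ over this ball are $k/((k-2)r^2)$ and $kr^2/(k+2)$. Thus (a) and (14) give

$$\mathbb E\frac{kW}{\|P_kx\|^2}\le\frac{kD}{r^2}+\frac{2kD}{(k-2)r^2}+\frac{2k}{k+2}\le\frac{3e}{20}D+2.$$

Let $k=2$ and $\tau=\sigma/30$. On the set $|\langle u_{i2},x\rangle|\le\tau$, use $\|P_2x\|^2\ge\ell_i^2$ and (b). This set contributes at most

$$\frac8{30\sqrt{2\pi}}\,(D+\tau^2)\le0.11D+1.$$

On its complement $\|P_2x\|>\tau$. Take $r^2=\tau^2+2\sigma^2$, so that the annulus $\tau<\|b\|<r$ has area $2\pi\sigma^2$. The average of $2/\|b\|^2$ over this annulus is $\sigma^{-2}\log(r^2/\tau^2)$. By (a) and (14), the complement contributes at most

$$\frac{\log1801}{20}\,D+2\le0.38D+2.$$

For every $k\ge2$, the expectation is therefore at most $D/2+3=m/2+13$. This proves (12), and hence (ii). ∎

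*Remark.* For equal weights and $c_i=1$, the product $\mathbb EB\cdot\mathbb EF$ is governed by $m\bar\beta$, whereas $\mathbb E[BF]$ is governed by $m(1-\bar\beta)$. This complementarity produces the factor $1/2$. Applying the inequality of [12] with $B\preceq\lambda_1(B)I$ would give only $m\lambda_1(B)$ in (i).

### 4.3 A Single Harmonic Mean

**Theorem 4.3 (Loss for One Harmonic Mean).** *For every $m\ge2$,*

$$\frac m2\le\Lambda_{-1}(1,m)\le\min\Big\{m,\ \frac m2+20\Big\}.$$

*If all $A_i$ have rank one, or if $m\le5$, then (2) holds with $L=m/2$. This constant is best possible in both classes.*

*Proof.* The matrix $I/m$ is a majorant of $H_{\rm even}$ in (8), and (6) at $X=I$ forces $L\ge m/2$. The upper bound $m$ was obtained in the proof of Theorem 4.1.

For the other bounds we verify (6). Let $B$ be a majorant, $X=UU^\top$, $a_i=\operatorname{tr}A_iX$ and $h=\operatorname{Mean}_{-1,w}[a]$. We may assume that all $a_i>0$. Put $A_i'=U^\top A_iU/a_i$ and $B'=U^\top BU$, with the weights $w'$ of (7). Then $\operatorname{tr}A_i'=1$ and $\operatorname{tr}B'=\operatorname{tr}BX$. The majorant inequality at the points $Ux$ gives $h\le\Theta(A',B')$. Theorem 4.2 now yields (6) with $L=m/2+20$, and with $L=m/2$ for rank-one forms.

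Suppose that $m\le5$. Since (6) is closed under limits in $B$, we may assume $B\succ0$. Replace $X$ by a minimizer of $\operatorname{tr}BX$ subject to $X\succeq0$ and $\operatorname{tr}A_iX=a_i$. The Barvinok–Pataki bound [4, 5] provides a minimizer whose rank $r$ satisfies $r(r+1)/2\le m$, so $r\le2$. We may thus take $A_i'$ and $B'\succ0$ of order at most two.

Let $\hat B=B'/\operatorname{tr}B'$. Subtracting from $A_i'$ the largest multiple of $\hat B$ that preserves semidefiniteness leaves a matrix of rank at most one. Hence

$$A_i'=t_i\hat B+(1-t_i)v_iv_i^\top,\qquad t_i\in[0,1],\quad\|v_i\|=1.$$

By convexity of the reciprocal,

$$\hat B(x)\sum_i\frac{w_i'}{A_i'(x)}\le\sum_iw_i't_i+\hat B(x)\sum_i\frac{w_i'(1-t_i)}{\langle v_i,x\rangle^2}.$$

Apply Theorem 4.2(i) with weights proportional to $w_i'(1-t_i)+\varepsilon$, and let $\varepsilon\downarrow0$. This gives

$$\Theta(A',\hat B)\le\sum_iw_i't_i+\frac m2\sum_iw_i'(1-t_i)\le\frac m2.\qquad∎$$

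### 4.4 Other Powers and Extrema on the Unit Sphere

**Theorem 4.4 (Loss for Sums of Power Means).** *Let $p\in[-1,0]\cup[1/2,1)$, and let $\xi_1,\dots,\xi_m$ be independent $N(0,1)$ variables. Then*

$$\sup_K\Lambda_p(K,m)=\Big(\mathbb E\operatorname{Mean}_{p,(1/m,\dots,1/m)}[\xi_1^2,\dots,\xi_m^2]\Big)^{-1}.$$

*In particular, the worst-case loss for sums of geometric means is $\frac12\big(\sqrt\pi/\Gamma(\frac12+\frac1m)\big)^m$.*

*Proof.* By Proposition 4.1, we must show that $\gamma_p(m)$ is attained at independent variables and equal weights. Fix $w$ and put $Y=\sum_iw_i|g_i|^{2p}$.

Let $-1\le p<0$ and $a=-p$. Take independent positive $a$-stable variables $\zeta_i$ with $\mathbb Ee^{-t\zeta_i}=e^{-t^a}$, where $\zeta_i=1$ if $a=1$. Then

$$e^{-sY}=\mathbb E_\zeta\exp\Big(-\sum_i\frac{(sw_i)^{1/a}\zeta_i}{g_i^2}\Big),\qquad Y^{1/p}=\frac1{\Gamma(1/a)}\int_0^\infty e^{-sY}s^{1/a-1}\,ds.$$

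By Proposition 3.1, independence minimizes $\mathbb Ee^{-sY}$ for every $s>0$, and hence minimizes $\mathbb EY^{1/p}$.

Let $1/2<p<1$. For a constant $C_p>0$,

$$Y^{1/p}=C_p\int_0^\infty\big(e^{-sY}-1+sY\big)\,s^{-1-1/p}\,ds.$$

Šidák's inequality [15] states that $\mathbb P(|g_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|g_i|\le t_i)$. Integrating over the $t_i$ shows that independence again minimizes $\mathbb Ee^{-sY}$, while $\mathbb EY$ does not depend on the correlations.

The cases $p=0$ and $p=1/2$ follow by dominated convergence. Finally, $w\mapsto\mathbb E\operatorname{Mean}_{p,w}[(\xi_i^2)_i]$ is convex and symmetric, so equal weights minimize it. ∎

*Remark.* The formula does not extend to $p=-\infty$. Equally spaced lines in the plane give $\mathbb E\min_ig_i^2=1-\frac m\pi\sin\frac\pi m\sim\pi^2/(6m^2)$, whereas independent variables give a value asymptotic to $\pi/m^2$. The planar configuration was proposed as the minimizer by Kunisky [16].

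**Corollary 4.1 (Variational Bounds).** *Let $L$ be any constant supplied for the given data by Theorem 4.1, 4.3 or 4.4. Without any convexity assumption,*

$$\max_{\|x\|=1}S(x)\le\inf_{\alpha\in\mathcal A}\lambda_{\max}\Big(\sum_i\alpha_iw_iA_i\Big)\le L\max_{\|x\|=1}S(x).$$

*Proof.* The first inequality follows from (1). For the second, apply (2) to the majorant $B=\big(\max_{\|x\|=1}S(x)\big)I$. ∎

All lower-bound examples above use multiples of the identity as majorants. The sharp constants therefore remain sharp in this corollary.

## 5 An Application to Optimal Control: Sensor Calibration

*Problem formulation.* A controllable linear system starts from rest and is driven over a fixed horizon by an input of energy at most one. At the terminal state $x$, sensor $i$ reports $\kappa_iC_ix$ plus standard Gaussian noise, where $C_i\ne0$ is known and the gain $\kappa_i$ is unknown. The least-squares estimate of $\kappa_i$ has variance $\|C_ix\|^{-2}$. We seek the least average variance achievable in one experiment:

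$$V^\star=\inf_{\text{inputs}}\;\sum_{i=1}^m\frac{w_i}{\|C_ix\|^2}.$$

*Solution.* As in [1, Section 5], the reachable states are $P^{1/2}z$ with $\|z\|\le1$, where $P$ is the controllability Gramian. Thus $1/V^\star$ is the maximum on the unit sphere of the harmonic mean of the forms $\widetilde Q_i=P^{1/2}C_i^\top C_iP^{1/2}$. The substitution $\alpha_i=(s_i/w_i)^2$ turns the certificate into the convex program

$$\lambda^\star=\min\Big\{\lambda_{\max}\Big(\sum_i\frac{s_i^2}{w_i}\widetilde Q_i\Big)\;\Big|\;s\ge0,\ \sum_is_i=1\Big\}.$$

For scalar sensors the forms have rank one, and Corollary 4.1 gives

$$\frac1{\lambda^\star}\le V^\star\le\frac m{2\lambda^\star}.$$

The upper bound is attained by the planar integrator $\dot x=u$ with equally weighted, equally spaced unit sensors. For vector-valued sensors it holds with $\min\{m,m/2+20\}$ in place of $m/2$.

## 6 Conclusions

Without lower-envelope convexity, the harmonic-mean certificate has a worst-case loss that is linear in the group size and independent of the dimension. For sums, the loss is exactly $m$. For a single mean it is $m/2$, exactly for rank-one forms or $m\le5$, and up to an additive constant otherwise.

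Three questions are not settled here. The first is whether $\Lambda_{-1}(1,m)=m/2$ for arbitrary ranks when $m\ge6$. We expect so, since the constant $20$ only pays for the added Gaussian noise. The second is whether the formula of Theorem 4.4 holds throughout $0<p<1/2$. The third is whether equally spaced planar lines determine $\gamma_p(m)$ for all $p<-1$. By (8), they tie with independent variables at $p=-1$, which suggests that the extremal configuration changes at the harmonic mean.
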